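# On Learning Width Three Branching Programs: The Mod-2/Mod-3 Function Is Weakly Pseudorandom under Low-Noise LPN

Claude

*Autonomous unpublished manuscript*

**Abstract**

Choose $m$ random parities of $N$ variables and add their values modulo 3. A width three permutation branching program computes this function, and Boneh, Ishai, Passelègue, Sahai and Wu [BIPSW18] conjectured that it is a weak pseudorandom function. We prove that it is one, against polynomial-size distinguishers, assuming that learning parity with noise (LPN) in dimension $n$ is hard at noise rate $n^{-\epsilon}$ for some $0<\epsilon<1$. The key is a uniformly random matrix, and $m$ may be any polynomially bounded function that is $\omega(\log N)$. This lower limit is optimal. The proof also covers the mod-$p$/mod-$q$ function, for $p$ prime and $q$ coprime to $p$, under the same assumption over $\mathbb F_p$.

Thus, while every strict width two program is learnable under every distribution [BTW96], the assumption implies that a random member of this width three family cannot be predicted from uniform examples. We do not prove the exponential security that is also conjectured in [BIPSW18].

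## 1 Introduction

Bounded width branching programs give a scale on which to locate the point where learning ends and cryptography begins. At width five they compute all of $NC^1$ [B89], so the cryptographic limitations of Kearns and Valiant [KV89] apply. At width two, Bshouty, Tamon and Wilson [BTW96] showed that the *strict* programs, those with two sinks, are properly PAC learnable under any distribution. Their algorithm treats a program as a decision list whose leaves are parities, and finds the leaves by Gaussian elimination.

A third state allows a program to add parities together modulo 3. For a binary $m\times N$ matrix $K$, it can compute

$$F_K(x)=\Big(\sum_{i=1}^m\big(\langle K_i,x\rangle \bmod 2\big)\Big)\bmod 3 .$$

We ask whether anything can be learned from uniform examples of $F_K$ when $K$ is random.

Several results concern the worst case at width three. Ergün, Ravi Kumar and Rubinfeld [ERR95] reduced the learning of DNF, and of a very restricted form of noisy parity, to the learning of width three programs. Since these programs compute all logarithmic juntas in polynomial size, the conditional hardness results for juntas of Applebaum, Barak and Wigderson [ABW10] and Vardi [V26] apply as well. These reductions use specially constructed targets and do not address a random $K$. With membership and equivalence queries, width three permutation programs are learnable [BBTV97], so the restriction to random examples is essential.

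The closest earlier work is that of Boneh et al. [BIPSW18], who proposed $F_K$ as a weak pseudorandom function and pointed out the consequence for learning width three programs. Their "crypto dark matter" candidate began a line of work on secure computation and signatures from alternating moduli [DGH+21, APRR24]. The evidence for it has been its resistance to particular families of attacks. We know of no earlier reduction from a standard assumption. Low-depth pseudorandom functions have been built from LPN [YS16, DJK26], but those constructions were designed around their security proofs and do not give this function.

We show that the candidate itself, with a uniform key, is secure under LPN at any inverse polynomial noise rate at which LPN is hard. The rate $n^{-1/2}$ is the one used by Alekhnovich [A03], and a higher rate gives a weaker assumption. For square keys, any rate $2^{-\omega(\sqrt{\log n})}$ suffices. Figure 1 places the result among the earlier ones.

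| Programs | Information | Status |
|---|---|---|
| Strict width two | examples, any distribution | properly learnable [BTW96] |
| Width three permutation | membership and equivalence queries | learnable [BBTV97] |
| Width three permutation, $F_K$ with random $K$ | uniform examples | conjectured pseudorandom [BIPSW18]; **proved here under low-noise LPN** |

*Figure 1: Learning at widths two and three*

The difficulty is that examples of $F_K$ have no noise. Banerjee, Peikert and Rosen [BPR12] removed noise by rounding it away, which takes a superpolynomial modulus. Here a single flipped parity changes the label. We keep their aim of making the label insensitive to noise, but achieve it by a change of basis.

Index a block of parities by the points of $\mathbb F_3^k$. The affine hyperplanes span all binary functions on this space, so we can choose a basis of hyperplanes. Yet the exclusive-or of fewer than $k$ hyperplanes has weight divisible by 3. In this basis, sparse noise can point in every direction over $\mathbb F_2$ and still leave the count modulo 3 unchanged. The reduction chooses the parity values first, picks a basis to suit them, and places the noisy LPN labels inside the *input* $x$. A small linear system then corrects the distribution of $x$.

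The theorem has limits. The reduction gives at most quasi-polynomial security. It does not cover constant-noise LPN, the structured keys and long outputs used in implementations, or the other candidates of [BIPSW18].

Section 2 gives the definitions. Section 3 describes the programs and constructs the basis. Section 4 carries out the reduction.

## 2 Preliminaries

A *width three permutation program* has three nodes on each level, identified with $\mathbb Z_3$. Each level reads at most one variable and applies a permutation of $\mathbb Z_3$ determined by its value. The program starts at node 0 and outputs the node it reaches. Accepting only on output 0, and merging the other two sinks, gives a strict width three program.

Fix a prime $p$ and an integer $q\ge2$ coprime to $p$. Constants may depend on both. For a vector $z$ over $\mathbb F_p$, let $\Phi(z)\in\mathbb Z_q$ be the sum modulo $q$ of its entries, read as integers in $\{0,\dots,p-1\}$. For $K\in\mathbb F_p^{m\times N}$ define

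$$F_K(x)=\Phi(Kx),\qquad x\in\mathbb F_p^N .$$

The function of the introduction is the case $p=2$, $q=3$. The *weight* of a vector is its number of nonzero entries. Its *type* is the list $\tau=(\tau_c)_{c\in\mathbb F_p}$, where $\tau_c$ counts the entries equal to $c$. The type determines $\Phi$.

Distinguishers are nonuniform randomized circuits, and a circuit of size $T$ reads at most $T$ samples. Its *advantage* is the absolute difference of its acceptance probabilities in the two cases to be distinguished. Distance between distributions means total variation distance. We ignore the exponentially small errors that come from sampling with fair coins.

Given $m=m(N)$, the family $F$ is a *weak pseudorandom function* if every polynomial-size distinguisher has advantage $N^{-\omega(1)}$ between the following two sources. The *real* source chooses one uniform key $K$ and returns independent samples $(x,F_K(x))$ with $x$ uniform. The *random* source returns independent uniform elements of $\mathbb F_p^N\times\mathbb Z_q$.

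A *noise vector of rate $\eta$* has independent entries, each equal to 0 with probability $1-\eta$ and otherwise uniform on $\mathbb F_p\setminus\{0\}$. An *LPN sample* for a secret $s\in\mathbb F_p^n$ is $(a,\langle a,s\rangle+e)$, where $a$ is uniform and $e$ is noise of rate $\eta$. We say that *LPN over $\mathbb F_p$ is hard at rate $\eta(n)$* if, for uniform $s$, every polynomial-size distinguisher has advantage $n^{-\omega(1)}$ between independent LPN samples and uniform samples. For $p=2$ this is the usual decision problem [BFKL93].

## 3 The Programs and the Noise They Cannot See

We first recall why $F_K$ has width three. The connection between these programs and sums of parities goes back to Barrington [B85].

**Lemma 1** [B85, BIPSW18] *For $p=2$ and $q=3$, the function $F_K$ is computed by a width three permutation program of length $O(mN)$.*

**Proof** Let $z=\langle K_i,x\rangle \bmod 2$. For each $j$ with $K_{ij}=1$, negate the state if $x_j=1$. These levels send the state $t$ to $(-1)^zt$. Add 1, repeat the same levels, and subtract 1. The state is now $t+(-1)^z-1\equiv t+z\pmod 3$. Do this for every row. ∎

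For the rest of the paper, $k\ge1$ is an integer and

$$B=q^k,\qquad D=kB .$$

The next lemma supplies the change of basis. Its spanning statement is the classical invertibility of the finite Radon transform in coprime characteristic.

**Lemma 2** *For each $b\in\{B-1,B\}$ there is an invertible matrix $G_b\in\mathbb F_p^{b\times b}$ such that*

$$\Phi(c\mathbf 1+G_be)=\Phi(c\mathbf 1)$$

*for every $c\in\mathbb F_p$ and every $e\in\mathbb F_p^b$ of weight less than $k$.*

**Proof** For $a\in\mathbb Z_q^k$ and $t\in\mathbb Z_q$, let $H_{a,t}:\mathbb Z_q^k\to\mathbb F_p$ be the indicator of $\{u:\langle a,u\rangle=t\}$. Since $p\nmid q$, some extension field of $\mathbb F_p$ contains a primitive $q$th root of unity $\zeta$. Over that field, the characters $\chi_a(u)=\zeta^{\langle a,u\rangle}$ form a basis of the functions on $\mathbb Z_q^k$.

1. Case $b=B$. Index the coordinates by $\mathbb Z_q^k$. We have $\chi_a=\sum_t\zeta^tH_{a,t}$, and extending the field does not change rank. So the $H_{a,t}$ span $\mathbb F_p^B$. Choose a basis among them as the columns of $G_B$.

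   Let $v=G_Be$, where $e$ has weight $r<k$. Then $v(u)$ depends only on $r$ values $\langle a_1,u\rangle,\dots,\langle a_r,u\rangle$. These define a homomorphism $\mathbb Z_q^k\to\mathbb Z_q^r$, whose kernel has order divisible by $q^{k-r}$. The vector $c\mathbf 1+v$ is constant on each coset of the kernel. Hence each value occurs in it a multiple of $q$ times, and $\Phi(c\mathbf 1+v)=0=\Phi(c\mathbf 1)$.

2. Case $b=B-1$. Index the coordinates by $\mathbb Z_q^k\setminus\{0\}$. The functions
   $$\chi_a-1=\sum_{t\ne0}(\zeta^t-1)H_{a,t}$$
   span all functions that vanish at 0. So the columns of $G_{B-1}$ can be chosen among the restrictions of the $H_{a,t}$ with $t\neq0$.

   A combination $v$ of fewer than $k$ of these functions has $v(0)=0$. By the first case, $c\mathbf 1+v$ and $c\mathbf 1$ have the same sum modulo $q$ over all of $\mathbb Z_q^k$. They agree at the origin, so the equality survives deleting that coordinate. ∎

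With two consecutive block sizes we can cover all coordinates of a vector, leaving none free of noise.

**Corollary 3** *Suppose that every element of $\mathbb F_p$ occurs at least $B^2$ times in $w\in\mathbb F_p^h$. There is an invertible $G\in\mathbb F_p^{h\times h}$ such that, for every $e$ of weight less than $k$, the vector $Ge$ has weight at most $D$ and $\Phi(w+Ge)=\Phi(w)$.*

**Proof** An integer $r\ge B^2$ can be written as $aB-j$, with $a=\lceil r/B\rceil$ and $0\le j<B\le a$. Thus $r=(a-j)B+j(B-1)$. We can therefore partition the coordinates into blocks of sizes $B$ and $B-1$, with $w$ constant on each block. Let $G$ be block diagonal, using the matrices of Lemma 2. A vector $e$ of weight less than $k$ meets fewer than $k$ blocks and has weight less than $k$ in each. Both claims follow. ∎

## 4 Hardness of Learning $F_K$

The reduction uses two elementary estimates.

**Fact 4.1** *There is a constant $\theta<1$ such that, for uniform $z\in\mathbb F_p^h$, the value $\Phi(z)$ is within distance $q\theta^h$ of uniform on $\mathbb Z_q$. For $h\le N$, a uniform $h\times N$ matrix over $\mathbb F_p$ has rank less than $h$ with probability at most $p^{h-N}$.*

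**Proof** A nontrivial complex character $\psi$ of $\mathbb Z_q$ has $\psi(0)\ne\psi(1)$, so $\big|\frac1p\sum_{c=0}^{p-1}\psi(c)\big|<1$. Let $\theta$ be the largest of these numbers. Then $|\mathbb E\,\psi(\Phi(z))|\le\theta^h$, and Fourier inversion gives the first claim. For the second, row $i$ lies in the span of the earlier rows with probability at most $p^{i-1-N}$. Sum over $i$. ∎

The vector $w+Ge$ will be the vector of hidden parities, so it must be uniform. Choosing $w$ uniformly does not ensure this, because $G$ depends on $w$. The resulting error could be of order $\eta$, which is too large when the distinguisher has many more than $1/\eta$ samples. We instead choose the distribution of $w$ so that adding the noise makes it uniform.

**Lemma 4** *Suppose that*

$$h\ge 8pD^2\qquad\text{and}\qquad 0<\eta\le\frac1{6h^p}.\tag{1}$$

*There is a distribution on pairs $(w,G)$, with $w\in\mathbb F_p^h$ and $G$ an invertible $h\times h$ matrix, that is samplable by a circuit of size $\mathrm{poly}(h)$ and has the following property. If $e$ is an independent noise vector of rate $\eta$ and $z$ is uniform on $\mathbb F_p^h$, then $(w+Ge,\Phi(w))$ is within distance*

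$$\delta=(h\eta)^k+5p\exp\Big(-\frac{h}{32p^2D^2}\Big)$$

*of $(z,\Phi(z))$.*

**Proof** The vector $e$ has weight at least $k$ with probability at most $(h\eta)^k$. At this cost, condition on its weight being less than $k$. We still have $\Pr[e\ne0]\le h\eta$.

Let $\pi$ be the distribution of the type of a uniform vector in $\mathbb F_p^h$. Let $\mathcal T$ be the set of types $\tau$ satisfying

$$|\tau_c-h/p|\le \frac{h}{4pD}\qquad\text{for all }c.$$

By (1), every count in such a type is at least $6D^2\ge B^2$. Also $|\mathcal T|\le h^{p-1}$.

Call a type *central* if all its counts are within $h/(8pD)$ of $h/p$. Hoeffding's inequality shows that the noncentral types have $\pi$-measure at most

$$\beta=2p\exp\Big(-\frac h{32p^2D^2}\Big).$$

Since $D\le h/(8pD)$, changing at most $D$ entries of a vector of central type leaves its type in $\mathcal T$.

For each $\tau\in\mathcal T$, fix a vector $w_\tau$ of that type and a matrix $G_\tau$ given by Corollary 3. For any type $\sigma$, put

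$$P(\tau,\sigma)=\Pr[\,w_\tau+G_\tau e\text{ has type }\sigma\,].$$

Let $\Delta$ be the $\mathcal T\times\mathcal T$ matrix $I-P$. Its entries have absolute value at most $h\eta$, because the type can change only when $e\neq0$.

Suppose that $\Delta(\tau,\sigma)\ne0$. Then $d=\sum_c\max(\sigma_c-\tau_c,0)$ is at most $D$. After cancellation, the ratio

$$\frac{\pi(\tau)}{\pi(\sigma)}=\prod_c\frac{\sigma_c!}{\tau_c!}$$

has $d$ factors in its numerator and $d$ in its denominator. Each factor is within $h/(4pD)$ of $h/p$. Therefore

$$\frac{\pi(\tau)}{\pi(\sigma)}\le\Big(\frac{4D+1}{4D-1}\Big)^D\le e^{2/3}<2 .$$

It follows from (1) that, for every $\sigma\in\mathcal T$,

$$\sum_{\tau\in\mathcal T}\pi(\tau)\,|\Delta(\tau,\sigma)|\le h^{p-1}\cdot2\pi(\sigma)\cdot h\eta\le\frac{\pi(\sigma)}3 .\tag{2}$$

Give row vectors on $\mathcal T$ the norm $\|v\|=\max_\tau|v(\tau)|/\pi(\tau)$. By (2), $\|v\Delta\|\le\|v\|/3$. Writing $\pi_{\mathcal T}$ for the restriction of $\pi$, we see that

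$$\lambda=\sum_{j\ge0}\pi_{\mathcal T}\Delta^j$$

converges, that $\|\lambda-\pi_{\mathcal T}\|\le1/2$, and that $\lambda(I-\Delta)=\pi_{\mathcal T}$. In particular, $0<\lambda(\tau)\le\frac32\pi(\tau)$.

Put $\Lambda=\sum_\tau\lambda(\tau)$, and define $\mu(\sigma)=\sum_\tau\lambda(\tau)P(\tau,\sigma)$ for all types $\sigma$. The measure $\mu$ has total mass $\Lambda$ and agrees with $\pi$ on $\mathcal T$. Only noncentral $\tau$ contribute to its mass outside $\mathcal T$, so that mass is at most $3\beta/2$. The mass of $\pi$ outside $\mathcal T$ is at most $\beta$. Hence

$$|\Lambda-1|\le\|\mu-\pi\|_1\le\tfrac52\beta .$$

This gives $\|\mu/\Lambda-\pi\|_1\le5\beta$, so $\mu/\Lambda$ is within distance $5\beta/2$ of $\pi$.

To sample $(w,G)$, draw $\tau$ from $\lambda/\Lambda$ and draw a uniform permutation matrix $\Pi$. Output $w=\Pi w_\tau$ and $G=\Pi G_\tau$. The required table has only $\mathrm{poly}(h)$ entries.

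The type of $w+Ge$ has distribution $\mu/\Lambda$. Given that type, the random permutation makes $w+Ge$ uniform among the vectors having it. So $w+Ge$ is within distance $5\beta/2$ of uniform. Finally, Corollary 3 gives $\Phi(w)=\Phi(w+Ge)$ for every $e$ allowed by our conditioning. Adding the cost of that conditioning proves the lemma. ∎

We can now turn LPN samples into examples of $F_K$.

**Lemma 5** *Assume (1), $h\le m$ and $h(n+1)\le N$. Suppose that a distinguisher of size $T$ has advantage $\xi$ against $F$ with $m\times N$ keys. Then a distinguisher of size $T\cdot\mathrm{poly}(N,m)$ has advantage at least*

$$\xi-T(2\delta+q\theta^h)-p^{h-N}$$

*against LPN over $\mathbb F_p$ in dimension $n$ at rate $\eta$.*

**Proof** The reduction first chooses a uniform invertible matrix $R\in\mathbb F_p^{N\times N}$ and a uniform matrix $K'\in\mathbb F_p^{(m-h)\times N}$. It identifies $\mathbb F_p^N$ with the set of triples

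$$(X,y,u)\in\mathbb F_p^{h\times n}\times\mathbb F_p^h\times\mathbb F_p^{N-h(n+1)} .$$

It produces each example independently as follows.

1. Take $h$ fresh challenge samples and write them as $(A,b)\in\mathbb F_p^{h\times n}\times\mathbb F_p^h$.
2. Draw $(w,G)$ from Lemma 4, and draw $u$ uniformly.
3. Output the input $x=R^{-1}(GA,\;w+Gb,\;u)$ with the label $\Phi(w)+\Phi(K'x)$.

It runs the given distinguisher on these examples and returns its answer.

Suppose first that $b=As+e$. Fix $s$, $R$ and $K'$, and put $X=GA$ and $z=w+Ge$. Then

$$x=R^{-1}(X,\;Xs+z,\;u).$$

Because $G$ is invertible, $X$ is uniform and independent of $(w,G,e)$. By Lemma 4, at a cost of $\delta$ per example, we may take $z$ to be uniform and independent of $(X,u)$, and replace $\Phi(w)$ by $\Phi(z)$. The map $(X,z,u)\mapsto x$ is a bijection, so $x$ is then uniform.

Consider the surjective linear map $L_s(X,y,u)=y-Xs$. We have $z=L_sRx$, so the label is

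$$\Phi(L_sRx)+\Phi(K'x)=F_K(x),\qquad K=\begin{pmatrix}L_sR\\ K'\end{pmatrix}.$$

This key is the same for all examples. For every $s$, the matrix $L_sR$ is uniform among the $h\times N$ matrices of rank $h$. By Fact 4.1, $K$ is within distance $p^{h-N}$ of uniform. The whole sequence of examples is therefore within distance $T\delta+p^{h-N}$ of the real source.

Suppose instead that $(A,b)$ is uniform. For every fixed $(w,G)$, the pair $(GA,w+Gb)$ is uniform, again because $G$ is invertible. So, given $R$ and $K'$, the input $x$ is uniform and independent of $w$. By Lemma 4 and Fact 4.1, $\Phi(w)$ is within distance $\delta+q\theta^h$ of uniform. The sequence of examples is therefore within distance $T(\delta+q\theta^h)$ of the random source.

The triangle inequality gives the stated advantage. ∎

Choosing the parameters gives the main result.

**Theorem 6** *Let $p$ be prime, let $q\ge2$ be coprime to $p$, and let $m=m(N)$ be polynomially bounded.*

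1. *Assume that LPN over $\mathbb F_p$ is hard at rate $n^{-\epsilon}$ for some $0<\epsilon<1$. Then $F$, with uniform $m\times N$ keys, is a weak pseudorandom function if and only if $m=\omega(\log N)$.*

2. *Suppose that $m\ge N^\alpha$ for a constant $\alpha>0$. Let $n=\lfloor\sqrt N\rfloor$ and $\eta=2^{-L}$, where $L=L(n)\le\log_2n$ tends to infinity. There is a constant $c>0$ such that, for all large $N$, a distinguisher of size $T$ and advantage $\xi$ against $F$ yields a distinguisher of size $T\cdot\mathrm{poly}(N)$ and advantage at least $\xi-T2^{-cL^2}$ against LPN over $\mathbb F_p$ in dimension $n$ at rate $\eta$.*

**Proof** In both parts we take $n=\lfloor\sqrt N\rfloor$.

For part 1, let $m=\omega(\log N)$. Suppose that, for some constant $a$ and infinitely many $N$, a distinguisher of size $T=N^a$ has advantage at least $N^{-a}$. Choose a constant $k$ with $\epsilon k>4a+2$. Then $D$ is constant as well. Put $h=\lceil C\ln N\rceil$, with $C$ large enough that $\theta^h$ and $\exp(-h/(32p^2D^2))$ are both $o(N^{-2a})$.

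For large $N$, the conditions of Lemma 5 hold with $\eta=n^{-\epsilon}$. Moreover,

$$(h\eta)^k=N^{-\epsilon k/2}(\log N)^{O(1)}=o(N^{-2a}).$$

Lemma 5 gives polynomial-size LPN distinguishers with advantage at least $N^{-a}/2$ for infinitely many $n$. This contradicts the assumption.

Conversely, for every key, $\Pr_x[F_K(x)=0]$ is a multiple of $p^{-m}$. Since $q\nmid p^m$, this probability differs from $1/q$ by at least $1/(qp^m)$. If $m=O(\log N)$ along an infinite sequence of $N$, counting zero labels in polynomially many examples detects the difference along that sequence.

For part 2, put

$$\gamma=\min\Big(\alpha,\frac1{2p}\Big),\qquad h=\lfloor2^{\gamma L}\rfloor,\qquad k=\Big\lfloor\tfrac14\log_qh\Big\rfloor .$$

For large $N$ we have $h\le m$, $h(n+1)\le N$, $h^p\eta\le2^{-L/2}\le1/6$ and $h/D^2\ge h^{1/3}\ge8p$. So Lemma 5 applies. Since $k=\Theta(L)$,

$$(h\eta)^k\le2^{-kL/2}=2^{-\Omega(L^2)} .$$

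The terms $\exp(-h/(32p^2D^2))$, $\theta^h$ and $p^{h-N}$ are each at most $\exp(-2^{\Omega(L)})$. The total loss is therefore at most $T2^{-cL^2}$ for a suitable $c>0$. ∎

Part 2 has two consequences for square keys. Hardness of LPN at a rate $2^{-L}$ with $L=\omega(\sqrt{\log n})$ already makes $F$ weakly pseudorandom. Also, if LPN at rate $n^{-\epsilon}$ resists circuits of size $n^{c'\log n}$ with advantage $n^{-c'\log n}$, for some $c'>0$, then $F$ has security of the same form in $N$.

Finally, we return to branching programs. A learner that always rejects has error about $1/3$, and no efficient learner does noticeably better.

**Corollary 7** *Assume that LPN over $\mathbb F_2$ is hard at rate $n^{-\epsilon}$ for some $0<\epsilon<1$. Let $m=\omega(\log N)$ be polynomially bounded, and choose $K$ uniformly. Take as the target the strict width three program that accepts when $F_K(x)=0$. For every constant $a>0$, a polynomial-time learner given uniform examples has only negligible probability, over $K$, the examples and its coins, of producing a circuit with error at most $1/3-N^{-a}$.*

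**Proof** The target is a program of polynomial length by Lemma 1. Given challenge samples, replace each label by the indicator that it is zero and run the learner. Test its hypothesis on $\lceil N^{2a+1}\rceil$ fresh samples, and accept if the observed error is at most $1/3-N^{-a}/2$.

With the random source, the test labels are independent of the inputs and equal 1 with probability $1/3$. Every hypothesis then has error at least $1/3$, so Hoeffding's inequality bounds the acceptance probability by $e^{-N/2}$. With the real source, a hypothesis of error at most $1/3-N^{-a}$ is accepted with probability at least $1-e^{-N/2}$. A learner with non-negligible success probability would thus contradict Theorem 6. ∎
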